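# A Sharp Momentum Threshold for Large and Adaptive Stepsizes on Separable Data

Claude

*Autonomous unpublished manuscript*

## Abstract

On separable data with margin $\gamma$, gradient descent (GD) with risk-adaptive stepsizes of scale $\eta$ drives the exponential risk of its *averaged* iterate below $\exp(-\Omega(\eta))$ within $1/\gamma^2$ burn-in steps, however large $\eta$ is (Zhang et al., 2025). We determine when such a guarantee holds for the *last* iterate of steepest descent in the $\ell_p$ norm, $1<p<\infty$. The answer depends on the momentum parameter $\beta$, and it changes at
$$1-\beta\asymp\gamma^{\max\{2,p\}}.$$

With longer momentum, every stepsize works, and the best burn-in time is $\Theta(\gamma^{-\max\{2,p\}})$. With shorter momentum and $p\ne2$, the worst-case burn-in time is *infinite*. For $p=2$ it is $\Theta\big(\gamma^{-2}\ln(e+(1-\beta)/\gamma^2)\big)$, so the last iterate of plain GD is not minimax optimal.

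We also show that the momentum method of Ji et al. (2021) tolerates every stepsize, which answers a question of Zhang et al., and that no constant momentum suffices for sign or spectral updates.

## 1 Introduction

We consider linear classification under the exponential loss. With the labels absorbed into the features, the risk and its normalized negative gradient are
$$\mathcal L(w):=\frac1n\sum_{i=1}^n e^{-\langle x_i,w\rangle},\qquad g(w):=-\frac{\nabla\mathcal L(w)}{\mathcal L(w)}.$$
GD with the adaptive stepsizes $\eta/\mathcal L(w_t)$ is the iteration $w_{t+1}=w_t+\eta g(w_t)$.

Zhang et al. (2025, Theorem 2.1) proved that, on data with Euclidean margin $\gamma$, the average of $w_0,\dots,w_t$ has risk at most $\exp(-\gamma^2\eta/4)$ for all $t\ge1/\gamma^2$ and all $\eta>0$. The number of steps depends neither on the target risk nor on the sample size or dimension. They also proved that its order is optimal among first-order batch methods when $n$ is unrestricted.

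This guarantee concerns an averaged iterate, Euclidean steps, and no momentum. Practical optimizers often differ in all three respects, and we ask how much of the guarantee survives for them.

Fix $p\in(1,\infty)$ and let $1/p+1/q=1$. The steepest descent map of the $\ell_p$ norm is
$$J(m):=\nabla\tfrac12\|m\|_q^2=\|m\|_q^{2-q}\,\psi(m),\qquad \psi(m)_i:=\operatorname{sign}(m_i)|m_i|^{q-1}.$$
We study steepest descent with momentum $\beta\in[0,1)$:
$$m_t:=\beta m_{t-1}+g(w_t),\qquad w_{t+1}:=w_t+\eta J(m_t),\qquad w_0=m_{-1}=0.\tag{M}$$
For $p=2$ this is the heavy-ball method. For $p=2$ and $\beta=0$ it is the method of Zhang et al.

### 1.1 Our results

We measure the margin in the geometry of the method.

**Assumption 1.1 (Margin).** Every data point satisfies $\|x_i\|_q\le1$. There is $w^*$ with $\|w^*\|_p=1$ and $\langle x_i,w^*\rangle\ge\gamma>0$ for all $i$.

**Definition 1.2 (Burn-in time).** Let $\tau_p(\beta,\gamma)$ be the least $T$ for which some $c=c(p,\beta,\gamma)>0$ satisfies
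$$\mathcal L(w_t)\le e^{-c\eta}\qquad\text{for all }t\ge T\text{ and }\eta>0$$
on every dataset obeying Assumption 1.1, of any size and dimension. If there is no such $T$, set $\tau_p(\beta,\gamma)=\infty$.

Throughout, we write
$$r:=\max\{2,p\},\qquad\alpha:=1-\beta,\qquad\Lambda(k):=\min\{k,1/\alpha\}.$$
Constants hidden in asymptotic notation depend only on $p$. Table 1 summarizes the results.

| geometry | long momentum, $\alpha\le c_p\gamma^r$ | short momentum, $\alpha\ge C_p\gamma^r$ |
|---|---|---|
| $1<p<2$ | $\Theta(\gamma^{-2})$ | $\infty$ |
| $p=2$ | $\Theta(\gamma^{-2})$ | $\Theta\big(\gamma^{-2}\ln(\alpha/\gamma^2)\big)$ |
| $2<p<\infty$ | finite, and $\Theta(\gamma^{-p})$ at $\alpha=c_p\gamma^p$ | $\infty$ |

*Table 1: The burn-in time $\tau_p(\beta,\gamma)$ for small $\gamma$.*

**Lower bounds for short momentum.** Our main result is the right column. For $p\ne2$ and any horizon, we construct a dataset on which large stepsizes make every iterate up to that horizon worse than the initialization. For $p=2$ we find the order of the burn-in time for every $\beta$. In particular, the averaging in the theorem of Zhang et al. cannot be dropped.

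**Benefits of long momentum.** The left column shows that these lower bounds hold on the largest possible range of $1-\beta$, up to a constant factor.

**Other methods.** We extend the positive result to the method of Ji et al. (2021), and the negative result to sign and spectral updates.

### 1.2 Related works

**Large stepsizes on separable data.** Wu et al. (2024) showed that a large constant stepsize accelerates GD under the logistic loss. Crawshaw and Liu (2026) and Musat and Boumal (2026) obtained step counts that are independent of the target risk but grow with $n$. Tyurin (2025) identified the limit $\eta\to\infty$ with a Perceptron-type method, and our Lemma B.1 is a limit argument of that kind. These results concern Euclidean steps without momentum.

**Non-Euclidean descent.** With small or decaying stepsizes, steepest descent maximizes the margin in its own norm (Gunasekar et al., 2018), also under constant momentum (Fan et al., 2025). Li et al. (2026) showed that large momentum compensates for mini-batch noise. Our gradients are exact, and the threshold is caused by the stepsize alone. Islamov et al. (2026) studied the stability threshold of non-Euclidean descent on quadratics.

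**Nonsmooth counterexamples.** The closest negative results concern convex Lipschitz objectives. On these, sign descent can fail (Karimireddy et al., 2019), and so can Muon with constant momentum (Parshakova et al., 2026; Lai et al., 2026). Lai et al. also recover asymptotic convergence with a momentum schedule. Those examples use discontinuous update maps. For $1<p<\infty$ the map $J$ is continuous, a constant momentum does suffice, and we determine how long it must be.

**Last iterates.** The last iterate of the subgradient method loses a logarithmic factor (Shamir and Zhang, 2013; Harvey et al., 2019). Li et al. (2022) showed that a fixed momentum does not remove this factor, while increasing momentum can. Our Euclidean lower bound adapts the construction of Harvey et al. to classification and tracks the dependence on $\beta$ and $\gamma$ jointly.

## 2 Long Momentum

### 2.1 Convergence for every stepsize

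**Theorem 2.1 (Long momentum).** For every $p\in(1,\infty)$ there are $c_p,B_p>0$ such that the following holds under Assumption 1.1. If $\alpha\le c_p\gamma^r$, then for every $\eta>0$ the iterates of (M) satisfy
$$\mathcal L(w_T)\le\exp\Big(-\frac{\eta\gamma^2T\Lambda(T)}{64}\Big)\qquad\text{for all }T\ge B_p\,\gamma^{-2}\alpha^{2/r-1}.$$

For $p\le2$ the burn-in time is therefore $O(\gamma^{-2})$. For $p>2$ it is $O(\gamma^{-p})$ at $\alpha=c_p\gamma^p$.

### 2.2 Comparisons with prior results

For $p=2$, Theorem 2.1 attains the order of the minimax lower bound of Zhang et al. (2025, Theorem 3.2) without averaging.

Their upper bound tracks the Euclidean distance to a comparator. Ours tracks the log-risk plus a kinetic energy, as in Hamiltonian descent (Maddison et al., 2018). The discretization error then involves the smoothness of the *norm* and not that of the risk. This is why $\eta$ is unrestricted.

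### 2.3 Proof of Theorem 2.1

Write $g_t=g(w_t)$ and $M_t=\|m_t\|_q$. Each $g_t$ is a convex combination of data points, so $\|g_t\|_q\le1$ and $\langle g_t,w^*\rangle\ge\gamma$. Since
$$\Lambda(k)/2\le\textstyle\sum_{j<k}\beta^j\le\Lambda(k),\tag{1}$$
we have $M_t\ge\gamma\Lambda(t+1)/2$.

The function $\phi=\ln\mathcal L$ is convex with gradient $-g$. Hence
$$\phi(w_t)-\phi(w_{t-1})\le-\eta\langle g_t,J(m_{t-1})\rangle.$$
Let $r'=\min\{2,q\}$ and $S=\max\{8,q\}$. Lemma A.1 gives
$$\tfrac12M_t^2\le\tfrac{\beta^2}2M_{t-1}^2+\beta\langle g_t,J(m_{t-1})\rangle+S\big(1+M_{t-1}^{2-r'}\big).$$
Eliminate the inner product and sum over $t=1,\dots,T$. Using $\phi(0)=0$, $M_0\le1$ and $1-\beta^2\ge\alpha$, we obtain
$$\frac\beta\eta\phi(w_T)\le\frac12-\frac12M_T^2+\sum_{t<T}\Big(S+SM_t^{2-r'}-\frac\alpha2M_t^2\Big).$$

The quantity $SM^{2-r'}-\alpha M^2/4$ is positive only if $M^{r'}<4S/\alpha$. Since $2/r'-1=1-2/r$, it is at most $O(\alpha^{2/r-1})$. So for some $C=C(p)\ge1$,
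$$\frac\beta\eta\phi(w_T)\le-\frac12M_T^2-\frac\alpha4\sum_{t<T}M_t^2+CT\alpha^{2/r-1}.$$

If $T\le2/\alpha$, then $M_T^2/2\ge\gamma^2T\Lambda(T)/16$. Otherwise at least $T/2$ indices $t<T$ have $M_t\ge\gamma/(2\alpha)$. In both cases
$$\frac\beta\eta\phi(w_T)\le-T\Big(\frac{\gamma^2\Lambda(T)}{32}-C\alpha^{2/r-1}\Big).$$
Take $B_p=64C$ and $c_p=B_p^{-r/2}$. The hypotheses say that both $T$ and $1/\alpha$ are at least $64C\gamma^{-2}\alpha^{2/r-1}$. The claim follows because $0<\beta<1$. ∎

## 3 Lower Bounds

### 3.1 A lower bound for non-Euclidean steps

**Theorem 3.1 (Short momentum, $p\ne2$).** For every $p\in(1,\infty)\setminus\{2\}$ there is $C_p$ such that the following holds whenever $\alpha\ge C_p\gamma^r$. For every $T$ there are a dataset satisfying Assumption 1.1 and a number $c>0$ such that, for all sufficiently large $\eta$,
$$\mathcal L(w_t)\ge e^{c\eta}\qquad\text{for }t=1,\dots,T.$$
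In particular, none of these iterates separates the data, and $\tau_p(\beta,\gamma)=\infty$.

The dataset does not depend on $\eta$. The proof is in Appendix C, and it uses a different mechanism on each side of $p=2$.

**The case $p>2$.** For large $\eta$, the gradient is essentially the worst-classified point, so the momentum remembers about $1/\alpha$ points. The map $J$ magnifies small coordinates. We give every point one large useful coordinate and many small harmful ones. The harmful ones prevail when the dimension is a large multiple of $1/\alpha$.

**The case $p<2$.** A construction with one coordinate per point has margin of order $\alpha^{1/p}$, far below the required $\sqrt\alpha$. We instead use two blocks of coordinates.

In a three-dimensional block, the momentum visits the three cyclic shifts of $(2,-1,-1)$. These vectors sum to zero, but their images under $\psi$ sum to $(2^{q-1}-2)(1,1,1)$. The iterate therefore drifts, and we place the separator opposite to the drift.

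This prescribed motion need not come from any convex risk on its own. A second, nearly Euclidean block forces the points to be worst-classified in the prescribed order. It remains in control for margins up to a constant times $\sqrt\alpha$.

### 3.2 The burn-in time for Euclidean steps

**Theorem 3.2 (Every momentum, $p=2$).** For all $\beta\in[0,1)$ and $0<\gamma\le1/8$,
$$\tau_2(\beta,\gamma)=\Theta\Big(\frac1{\gamma^2}\ln\Big(e+\frac{1-\beta}{\gamma^2}\Big)\Big).$$

At $\beta=0$, the last iterate of GD can still have risk $e^{\Omega(\eta)}$ after $\Omega(\gamma^{-2}\ln(1/\gamma))$ steps, with the constant in the exponent depending on the dataset. Its running average has risk at most $e^{-\gamma^2\eta/4}$ from step $\gamma^{-2}$ onward.

Finally, no choice of momentum improves on the best order in Theorem 2.1.

**Proposition 3.3.** For all $p\in(1,\infty)$, $\beta\in[0,1)$ and $0<\gamma\le1/16$, we have $\tau_p(\beta,\gamma)=\Omega(\gamma^{-r})$.

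Both statements are proved in Appendix D.

## 4 Extensions

The proofs for this section are in Appendix E.

### 4.1 Increasing momentum

Algorithm 1 of Ji et al. (2021), with momentum factors $t/(t+1)$ and stepsize $\eta$, can be written as
$$w_{t+1}=w_t+\eta\Big(g(w_t)+\frac1{t+1}\sum_{j=1}^tj\,g(w_j)\Big),\qquad w_0=0.\tag{2}$$
Their analysis takes $\eta\le1$. Zhang et al. (2025, Section 2.2) asked whether large stepsizes can be used in this method. They can.

**Proposition 4.1.** Under Assumption 1.1 with $p=2$, for all $\eta>0$ and $T\ge1$, the iterates of (2) satisfy
$$\mathcal L(w_T)\le\exp\Big(-\frac{\eta T}4\big(\gamma^2(T+1)-6\big)\Big).$$

### 4.2 Sign and spectral updates

The threshold $\gamma^p$ vanishes as $p\to\infty$. Accordingly, sign updates fail for every constant momentum, even at a constant margin. Here a single dataset works for all times.

**Proposition 4.2.** Replace $J$ in (M) by the coordinatewise sign. For every $\beta\in[0,1)$ and $d\ge2048/\alpha$, there is a dataset in $\mathbb R^d$ satisfying Assumption 1.1 with $p=\infty$ and $\gamma=1/3$ such that
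$$\mathcal L(w_t)\ge2^{-d}e^{\eta t/6}\qquad\text{for all }\eta\ge2d\text{ and }t\ge0.$$

The polar factor of a diagonal matrix is its entrywise sign. Placing the data on diagonals therefore gives the same result for the Muon-type update that replaces $J$ by the exact polar factor.

## 5 Conclusion

For $\ell_p$ steepest descent, the last iterate enjoys a fast burn-in at every stepsize once the momentum averages over about $\gamma^{-\max\{2,p\}}$ steps. A shorter memory costs a logarithmic factor for $p=2$. For every other $p$, it rules out any uniform burn-in time.

Our results are for the exponential loss, and they locate the threshold only up to constants depending on $p$. The datasets in Theorem 3.1 grow with the horizon, so we do not determine the threshold in a fixed dimension. We also do not know whether Theorem 2.1 is tight for $p>2$ and $\alpha\ll\gamma^p$.

## A Missing Part in the Proof of Theorem 2.1

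**Lemma A.1.** Let $r'=\min\{2,q\}$ and $S=\max\{8,q\}$. If $\|b\|_q\le1$, then for every $a$,
$$\Delta:=\tfrac12\|a+b\|_q^2-\tfrac12\|a\|_q^2-\langle b,J(a)\rangle\le S\big(1+\|a\|_q^{2-r'}\big).$$

*Proof.* For $q\ge2$, this follows from the standard smoothness inequality $\Delta\le\frac{q-1}2\|b\|_q^2$ (Ball et al., 1994).

Let $q<2$. If $\|a\|_q\le\|b\|_q$, the triangle and Hölder inequalities give $\Delta\le3\|b\|_q^2$. Otherwise rescale both vectors so that $\|b\|_q\le\|a\|_q=1$. The scalar map $\psi$ is $(q-1)$-Hölder with constant $2$, so
$$\|a+b\|_q^q\le1+y,\qquad y:=q\langle b,J(a)\rangle+2\|b\|_q^q,\qquad|y|\le4\|b\|_q.$$
Since $1\le2/q\le2$, we have $(1+y)^{2/q}\le1+2y/q+y^2$. Undoing the rescaling gives $\Delta\le2\|a\|_q^{2-q}\|b\|_q^q+8\|b\|_q^2$. ∎

## B Two Reductions

Let $X$ be a finite set of points. For a sequence $x_0,\dots,x_T\in X$, define
$$u_t:=\sum_{k<t}J\Big(\sum_{s\le k}\beta^{k-s}x_s\Big).$$
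Call the sequence a *greedy run* if $x_t$ is the unique minimizer of $\langle\cdot,u_t\rangle$ over $X$ for each $1\le t\le T$. Call a time $t$ *bad* if $\langle x_t,u_t\rangle<0$. Both notions are unchanged when $X$ is multiplied by a positive constant.

**Lemma B.1.** Given a greedy run, there are a dataset with support $X$ and a number $c>0$ such that, for all sufficiently large $\eta$, we have $\mathcal L(w_t)\ge e^{c\eta}$ at every bad time $t$.

*Proof.* Let $4c>0$ be a lower bound on all gaps $\langle x-x_t,u_t\rangle$ with $x\ne x_t$ and $t\ge1$, and on $-\langle x_t,u_t\rangle$ at bad times. Since $J$ is continuous, there is $\varepsilon>0$ such that
$$\max_{s<t}\|g(w_s)-x_s\|_q\le\varepsilon\quad\Longrightarrow\quad\max_{x\in X}|\langle x,w_t/\eta-u_t\rangle|\le c.$$

Take one copy of each point, and enough extra copies of $x_0$ that $\|g(0)-x_0\|_q\le\varepsilon$. Suppose the left-hand condition holds at a time $t\ge1$. Then the points other than $x_t$ have total weight at most $ne^{-2c\eta}$ in $g(w_t)$. For large $\eta$, the condition therefore holds at time $t+1$.

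By induction it holds up to time $T$. Thus $\mathcal L(w_t)\ge e^{3c\eta}/n\ge e^{c\eta}$ at bad times, once $\eta$ is large. ∎

The next lemma is the classical Gaussian embedding of $\ell_2$ into $\ell_q$.

**Lemma B.2.** On $\mathbb R^k\times\mathbb R^l$, let $\|(a,b)\|:=(\|a\|_2^q+\|b\|_q^q)^{1/q}$ and $\tilde J:=\nabla\frac12\|\cdot\|^2$. There are linear maps $U_D(a,b)=(G_Da,b)\in\mathbb R^{D+l}$ such that, for all $x$ and $m$, as $D\to\infty$,
$$\|U_Dx\|_q\to\|x\|,\qquad\langle U_Dx,J(U_Dm)\rangle\to\langle x,\tilde J(m)\rangle.$$

*Proof.* Let the rows of $G_D$ be the first $D$ terms of an i.i.d. standard Gaussian sequence, divided by $(D\,\mathbb E|\xi|^q)^{1/q}$, where $\xi\sim\mathcal N(0,1)$. By the strong law of large numbers, some realization satisfies $\frac12\|U_Dx\|_q^2\to\frac12\|x\|^2$ at all rational $x$.

These functions are convex and differentiable. They therefore converge everywhere, together with their gradients (Rockafellar, 1970, Theorems 10.8 and 25.7). The second claim is the convergence of directional derivatives. ∎

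A greedy run and its bad times are certified by finitely many strict inequalities between sums of such inner products. A run constructed for $\tilde J$ is therefore mapped by $U_D$, for large $D$, to a run for $J$ in which those times remain bad.

## C Proof of Theorem 3.1

By Lemma B.1 and rescaling, it suffices to construct a greedy run in which all times $1,\dots,T$ are bad, all points have norm $O(1)$, and the margin is $\Omega(\alpha^{1/r})$. The constants must not depend on $T$.

### C.1 The case $p>2$

Let $\omega_s:=\alpha\beta^{t-s}/(1-\beta^{t+1})$, $0\le s\le t$, be the normalized momentum weights. For $\theta\in(0,1)$ and $y\in[0,1]$, we have $1-y^\theta\le(1-y)^\theta$ and $1-\beta^\theta\ge\theta\alpha$. Hence
$$\sum_{s\le t}\omega_s^\theta=\frac{\alpha^\theta\,(1-\beta^{\theta(t+1)})}{(1-\beta^\theta)(1-\beta^{t+1})^\theta}\le\frac{\alpha^{\theta-1}}\theta.\tag{3}$$

**Every order of the points fails.** Take $\theta=q-1\in(0,1)$ and $d=\lceil(4/\theta)^{1/(1-\theta)}/\alpha\rceil$. Define the base points
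$$y_i:=e_i-\frac1{2d}\mathbf 1\in\mathbb R^d,\qquad i=1,\dots,d.$$
The momentum of any sequence $y_{i_0},\dots,y_{i_t}$ is a positive multiple of $m=\sum_s\omega_se_{i_s}-\frac1{2d}\mathbf 1$. For scalars $a,b\ge0$, we have $\psi(a-b)\le2a^\theta-b^\theta$. Subadditivity of $a\mapsto a^\theta$ and (3) then give
$$\langle\mathbf 1,\psi(m)\rangle\le\frac{2\alpha^{\theta-1}}\theta-2^{-\theta}d^{1-\theta}<0.$$

Append coordinates $f_0,\dots,f_T$, on which $\mathbf 1$ and the $y_i$ vanish. There are finitely many sequences of base points of length at most $T+1$. By continuity, there is $\varepsilon>0$ with the following property: if each $x_s$ is within distance $\varepsilon$ of a base point, then
$$\langle\mathbf 1,u_t\rangle<0\qquad\text{for }t=1,\dots,T.\tag{4}$$

**Breaking ties.** Start with $X=\{y_1,\dots,y_d,x_0\}$, where $x_0=y_1+\varepsilon_0f_0$. Suppose $x_0,\dots,x_{t-1}$ have been built, and that the last nonzero coordinate of each $x_s$ is $f_s$.

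Since $J$ preserves supports, the last nonzero coordinate of $u_s$ is $f_{s-1}$. So $u_1,\dots,u_t$ are linearly independent. Choose $z$ in their span with $\langle z,u_t\rangle=-1$ and $\langle z,u_s\rangle=1$ for $1\le s<t$. Let $x$ minimize $\langle\cdot,u_t\rangle$ over the current set $X$, and add the point
$$x_t:=x+\varepsilon_t(z+f_t),\qquad\varepsilon_t>0.$$
This point is the unique minimizer at $u_t$. For $1\le s<t$ it satisfies $\langle x_t,u_s\rangle>\langle x,u_s\rangle\ge\langle x_s,u_s\rangle$, so the earlier minimizers are unaffected. The result is a greedy run.

Choose the $\varepsilon_t$ so small that every point of $X$ is within $\varepsilon$ of a base point and satisfies $\|x\|_q\le2$ and $\langle x,\mathbf 1\rangle\ge1/4$. By (4),
$$\langle x_t,u_t\rangle\le\frac1d\sum_i\langle y_i,u_t\rangle=\frac{\langle\mathbf 1,u_t\rangle}{2d}<0,$$
so every time is bad. The unit vector $d^{-1/p}\mathbf 1$ has margin at least $d^{-1/p}/4=\Omega(\alpha^{1/p})$. ∎

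### C.2 The case $p<2$

Now $q>2$. We work in $\mathbb R^{T+1}\times\mathbb R^3$ with the norm and the map $\tilde J$ of Lemma B.2. Three small constants $\varepsilon,\delta,\sigma$ are chosen in this order, depending only on $p$.

**Step 1: the Euclidean block.** For $\varepsilon\in(0,1/8]$, let $\rho:=\beta-\varepsilon\alpha\ge-1/8$. With $\mu_{-1}=0$, define for $0\le t\le T$
$$\mu_t:=\sum_{s\le t}\rho^{t-s}e_s,\qquad a_t:=\mu_t-\beta\mu_{t-1}=e_t-\varepsilon\alpha\mu_{t-1},\qquad Z_t:=\|\mu_t\|_2^2.$$
Thus $\mu_t$ is the momentum generated by $a_0,\dots,a_t$.

**Lemma C.1.** There are absolute constants $\varepsilon,c_0>0$ such that the following holds. We have $Z_k\asymp\Lambda(k+1)$. Moreover, for any $\lambda_k\in[1/2,1]$, the sums $A_t:=\sum_{k<t}\lambda_k\mu_k$ satisfy, for $t\ge1$ and $s\ne t$,
$$\langle a_t,A_t\rangle\le-c_0\,\alpha\Lambda(t)^2,\qquad\langle a_s-a_t,A_t\rangle\ge c_0\,\alpha^2\Lambda(t)^2\Lambda(|s-t|).\tag{5}$$

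*Proof.* Put $Z_{-1}=0$ and $H_t:=\sum_{k<t}\rho^{t-1-k}\lambda_kZ_k$. From $\langle\mu_s,\mu_k\rangle=\rho^{|s-k|}Z_{\min\{s,k\}}$ we obtain
$$\langle a_s,A_t\rangle=\begin{cases}-\varepsilon\alpha\rho^{s-t}H_t,&s\ge t,\\[2pt]-\varepsilon\alpha H_s+(1-\varepsilon\alpha\rho Z_{s-1})\sum_{k=s}^{t-1}\lambda_k\rho^{k-s},&s<t.\end{cases}\tag{6}$$
The following estimates hold with absolute constants, uniformly in $\varepsilon$:
$$Z_k\asymp\Lambda(k+1),\qquad1-\rho^k\asymp\alpha\Lambda(k),\qquad\sum_{k=s}^{t-1}\lambda_k\rho^{k-s}\asymp\Lambda(t-s),\qquad H_t\asymp\Lambda(t)^2.$$
If $\rho\ge0$, they follow by summing geometric series, using $1-\rho\asymp\alpha$ and
$$\sum_{k<t}\rho^{t-1-k}Z_k=\frac{(1-\rho^t)(1-\rho^{t+1})}{(1-\rho)(1-\rho^2)}.$$
If $\rho<0$, then $\alpha>8/9$, so $\Lambda(k)\asymp1$ for $k\ge1$. In each sum, the term with $\rho^0$ is at least $1/2$, and the other terms total at most $1/6$ in absolute value. The estimates follow in this case too.

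The first line of (6) now gives the first claim in (5), and the second claim for $s>t$.

For $s<t$, note that $H_k=O(\alpha^{-2})$ and
$$H_{k+1}-H_k=\lambda_kZ_k-(1-\rho)H_k=O(1/\alpha).$$
Hence $\alpha|H_t-H_s|=O(\Lambda(t-s))$, and (6) yields
$$\langle a_s-a_t,A_t\rangle\ge(1-O(\varepsilon))\,\Omega(\Lambda(t-s))-O(\varepsilon\Lambda(t-s)).$$
For small $\varepsilon$ this is $\Omega(\Lambda(t-s))$, which suffices because $\alpha\Lambda(t)\le1$. ∎

**Step 2: the three-dimensional block.** Let $R$ be the cyclic shift on $\mathbb R^3$, let $\mathbf 1=(1,1,1)$, and let $N=\lceil2/\alpha\rceil$. Define
$$\zeta(y):=\sin^2(\pi y)\,R^{\lfloor y\rfloor}(2,-1,-1),\qquad z_t:=\zeta(t/N)-\delta\mathbf 1,\qquad b_t:=(1-\beta^{t+1})z_t.$$
With $b_{-1}=0$, set
$$h_t:=\frac{b_t-\beta b_{t-1}}\alpha=z_t+\frac{\beta-\beta^{t+1}}\alpha(z_t-z_{t-1}).$$
The curve $\zeta$ is orthogonal to $\mathbf 1$, and its derivative is bounded and Lipschitz. So the first differences of $z_t$ are $O(\alpha)$ and its second differences are $O(\alpha^2)$. It follows that
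$$\langle h_t,\mathbf 1\rangle=-3\delta,\qquad h_t=O(1),\qquad h_s-h_t=O\big(\alpha\Lambda(|s-t|)\big).\tag{7}$$

Our set $X$ consists of the points
$$x_t:=\big(a_t,\ \sigma\sqrt\alpha\,h_t\big),\qquad t=0,\dots,T.$$
They have norm $O(1)$. The vector $(0,-3^{-1/p}\mathbf 1)$ has margin $3^{1/q}\delta\sigma\sqrt\alpha$ on them. It keeps this margin after the embedding of Lemma B.2, which leaves the second block unchanged.

**Step 3: the drift.** The momentum at time $k$ is $(\mu_k,\sigma b_k/\sqrt\alpha)$. Differentiating the squared norm shows that $\tilde J$ maps it to $(\lambda_k\mu_k,\ \sigma^{q-1}v_k/\sqrt\alpha)$, where
$$\lambda_k:=\Big(1+\frac{\sigma^q\|b_k\|_q^q}{(\alpha Z_k)^{q/2}}\Big)^{2/q-1},\qquad v_k:=\lambda_k(\alpha Z_k)^{1-q/2}\psi(b_k).\tag{8}$$
Writing $V_t:=\sum_{k<t}v_k$, we therefore have
$$\langle x_s,u_t\rangle=\langle a_s,A_t\rangle+\sigma^q\langle h_s,V_t\rangle.\tag{9}$$

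We know that $b_k=O(\alpha\Lambda(k+1))$ and $\alpha Z_k\asymp\alpha\Lambda(k+1)\le1$. Hence $1-O(\sigma^q)\le\lambda_k\le1$, so Lemma C.1 applies for small $\sigma$. Since $q>2$, we also get
$$v_k=O\big((\alpha\Lambda(k+1))^{q/2}\big)=O(\alpha\Lambda(k+1)).\tag{10}$$

We claim that, for small $\delta$ and $\sigma$,
$$V_t=\vartheta_t\mathbf 1+O(\alpha\Lambda(t)^2)\qquad\text{with }\vartheta_t\ge0,\tag{11}$$
where the implied constant does not depend on $\delta$ or $\sigma$. For $t\le1/\alpha$, this follows from (10) with $\vartheta_t=0$.

For larger $t$, define $\bar v_k$ by (8) with $b_k$ replaced by $z_k$, and $Z_k$ replaced by $Z_\infty:=1/(1-\rho^2)\asymp1/\alpha$. Then
$$v_k-\bar v_k=O(e^{-\alpha k}).$$
Indeed, for $k<1/\alpha$ both vectors are $O(1)$. For $k\ge1/\alpha$, the pair $(\alpha Z_k,b_k)$ lies in a fixed compact set on which (8) is Lipschitz. It is within $O(e^{-\alpha k})$ of $(\alpha Z_\infty,z_k)$, because $\beta,|\rho|\le e^{-\alpha}$.

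Since $z_{k+N}=Rz_k$, we have $\bar v_{k+N}=R\bar v_k$. The sum of $\bar v_k$ over a period of length $3N$ is therefore $\big(\sum_{k<N}\langle\mathbf 1,\bar v_k\rangle\big)\mathbf 1$. Moreover,
$$\frac1N\sum_{k<N}\langle\mathbf 1,\bar v_k\rangle=(\alpha Z_\infty)^{1-q/2}\Big[\frac{2^{q-1}-2}N\sum_{k<N}\sin^{2(q-1)}\frac{\pi k}N+O(\delta+\sigma)\Big].$$
The mean of $\sin^2(\pi k/N)$ over $k<N$ is $1/2$. By Jensen's inequality, the bracket is at least $1-2^{2-q}-O(\delta+\sigma)$, which is positive for small $\delta$ and $\sigma$.

So the complete periods contribute a nonnegative multiple of $\mathbf 1$ to $V_t$. The incomplete period and the errors $v_k-\bar v_k$ contribute $O(1/\alpha)$. This proves (11).

**Step 4: conclusion.** By (7), the vector $h_s-h_t$ is orthogonal to $\mathbf 1$. Combining (5), (7), (9) and (11), for $t\ge1$ and $s\ne t$ we get
$$\langle x_s-x_t,u_t\rangle\ge\big(c_0-O(\sigma^q)\big)\,\alpha^2\Lambda(t)^2\Lambda(|s-t|),$$
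$$\langle x_t,u_t\rangle\le-\big(c_0-O(\sigma^q)\big)\,\alpha\Lambda(t)^2-3\delta\sigma^q\vartheta_t.$$
For small $\sigma$, the sequence is thus a greedy run in which every time is bad, with margin $\Omega(\sqrt\alpha)$. Lemma B.2 transfers it to $\ell_q$. ∎

## D Proofs of Theorem 3.2 and Proposition 3.3

### D.1 The lower bound in Theorem 3.2

Fix $T\ge1$ and a small $\varepsilon>0$. With orthonormal vectors $e_*,e_0,\dots,e_T$, let
$$x_t:=(\gamma+\varepsilon t)e_*+\frac12e_t-\sum_{s<t}\frac{e_s}{4(T-s)},\qquad t=0,\dots,T.$$
These points have norm below $1$ and margin $\gamma$.

Put $\kappa_k:=\sum_{j<k}\beta^j$, so that $u_t=\sum_{s<t}\kappa_{t-s}x_s$. For $s\ge t$, the $e_s$-coordinate of $u_t$ is zero. For $s<t$, it equals
$$\frac{\kappa_{t-s}}2-\frac1{4(T-s)}\sum_{s<k<t}\kappa_{t-k}\ \ge\ \frac{\kappa_{t-s}}4.$$

Let $t\ge1$. For $s<t$, this gives $\langle x_s-x_t,u_t\rangle\ge1/8-o(1)$ as $\varepsilon\to0$. For $s>t$, we have $\langle x_s-x_t,u_t\rangle=\varepsilon(s-t)\langle e_*,u_t\rangle>0$. The sequence is therefore a greedy run, and
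$$\langle x_T,u_T\rangle\le\sum_{k=1}^T\kappa_k\Big(\gamma^2-\frac1{16k}\Big)+o(1).$$
Whenever this sum is negative, Lemma B.1 gives $\tau_2>T$.

The sum is negative if $T<1/(16\gamma^2)$, which settles the case of bounded $\alpha/\gamma^2$. By (1), the sum is also at most
$$\frac1\alpha\Big(\gamma^2T-\frac1{32}\ln\frac{\alpha T}2\Big).$$
This is negative for $T=\lfloor\ln(\alpha/\gamma^2)/(64\gamma^2)\rfloor$ once $\alpha/\gamma^2$ exceeds an absolute constant. ∎

### D.2 The upper bound in Theorem 3.2

By Theorem 2.1, we may assume $\alpha>c_2\gamma^2$. Rescale the iterates by $1/\eta$, so that $w_{t+1}=w_t+m_t$. Let $F(w):=\eta^{-1}\ln\mathcal L(\eta w)$ and $g_t:=-\nabla F(w_t)$. Write
$$F_t:=F(w_t),\qquad K_t:=\tfrac12\|m_t\|_2^2,\qquad E_t:=F_t+K_t.$$

**Two inequalities.** Convexity gives $\langle g_t,m_{t-1}\rangle\le F_{t-1}-F_t$. Also, $m_t-m_{t-1}=g_t-\alpha m_{t-1}$ has norm at most $2$. Hence
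$$E_t\le E_{t-1}-2\alpha K_{t-1}+2.\tag{12}$$

We next use the standard auxiliary sequence for the heavy-ball method (Ghadimi et al., 2015). Let $z_t:=\alpha w_t+\beta m_{t-1}$, so that $z_{t+1}=z_t+g_t=\alpha w_t+m_t$. For any $v$, convexity gives
$$\tfrac12\|z_{t+1}-\alpha v\|_2^2\le\tfrac12\|z_t-\alpha v\|_2^2+\alpha(F(v)-F_t)+\beta(F_{t-1}-F_t)+\tfrac12.$$

Fix $k<l$, put $\ell=l-k$, and take $v=w_k+(\gamma\ell/\alpha)w^*$. Then $F(v)\le F_k-\gamma^2\ell/\alpha$. Since $\langle m_k,w^*\rangle\ge0$, we also have $\frac12\|z_{k+1}-\alpha v\|_2^2\le K_k+\gamma^2\ell^2/2$. Summing over $k<t\le l$ gives
$$\alpha\sum_{t=k+1}^l(F_t-F_k)+\beta(F_l-F_k)\le K_k+\frac\ell2-\frac{\gamma^2\ell^2}2.$$
Replacing $F$ by $E$ increases the left side by at most $\alpha\sum_{t=k}^{l-1}K_t+K_l-K_k$. Bounding this sum by (12), we obtain
$$\alpha\sum_{t=k+1}^l(E_t-E_k)+\big(\beta+\tfrac12\big)(E_l-E_k)\le K_l+\frac{3\ell}2-\frac{\gamma^2\ell^2}2.\tag{13}$$

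**The energy becomes low.** Let $T\ge\max\{2/\alpha,56/\gamma^2\}$ and $D:=E_0-\min_{t\le T}E_t$. By (12), $\alpha\sum_{t<T}K_t\le D/2+T$. So some $l\in[T/2,T)$ has $K_l\le D+2T$. Inequality (13) with $k=0$ gives
$$\big(\alpha T+\tfrac52\big)D\ge\frac{\gamma^2T^2}8-\frac{7T}2,\qquad\text{and hence}\qquad D\ge\frac{\gamma^2T}{36\alpha}.$$

**The energy rebounds slowly.** Call $k$ a *record* if $E_t\ge E_k$ for all $t\in[k,T]$. Let $k$ be a record, and let $N\ge1/\alpha$ be an integer with $k+2N\le T$. By (12), some $l\in[k+N,k+2N)$ has $K_l\le2/\alpha\le2N$. Then (13) yields
$$0\le\alpha\sum_{t=k+1}^{k+N}(E_t-E_k)\le5N-\frac{\gamma^2N^2}2.\tag{14}$$

This forces $N\le10/\gamma^2$, so every record satisfies $T-k=O(\gamma^{-2}+1/\alpha)$.

If a record has $T-k\ge4/\alpha$, apply (14) with $N=\lfloor(T-k)/2\rfloor$. Some $t\in(k+N/2,k+N]$ has $E_t\le E_k+10/\alpha$. A minimizer $k'$ of $E$ on $[t,T]$ is then a record with
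$$E_{k'}\le E_k+10/\alpha,\qquad T-k'\le\tfrac56(T-k).$$

Start from a minimizer of $E$ on $[0,T]$. After $O(\ln(e+\alpha/\gamma^2))$ such moves, we have $T-k<4/\alpha$, and (12) gives $E_T\le E_k+8/\alpha$. Since $E_0\le1/2$,
$$F_T\le E_T\le\frac1\alpha\Big(-\frac{\gamma^2T}{36}+O\big(\ln(e+\alpha/\gamma^2)\big)\Big).$$
This is at most $-1$ once $T$ exceeds a large constant times $\gamma^{-2}\ln(e+\alpha/\gamma^2)$. ∎

### D.3 Proof of Proposition 3.3

For $p\le2$, take the run of Appendix D.1 with margin $2\gamma$ and the largest $T<1/(64\gamma^2)$. Apply Lemma B.2 with $l=0$. For large $D$, the embedded points satisfy Assumption 1.1 with $w^*$ proportional to $J(U_De_*)$. Lemma B.1 then gives $\tau_p>T$.

For $p>2$, we use a version of the chain dataset of Zhang et al. (2025, Theorem 3.2). Let $d=\lfloor(3\gamma)^{-p}\rfloor$ and $e_{d+1}=0$. For $j=1,\dots,d$, take $2^{d-j}$ copies of $x_j=(2e_j-e_{j+1})/3$. Assumption 1.1 holds with $w^*=d^{-1/p}\mathbf 1$.

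For $j\ge2$, the $j$-th coordinate of $g(w)$ is proportional to $e^{-\langle x_j,w\rangle}-e^{-\langle x_{j-1},w\rangle}$. It vanishes if $w$ is supported on the first $j-2$ coordinates. By induction, $w_t$ is supported on the first $t$ coordinates. Thus $\langle x_d,w_{d-1}\rangle=0$, and $\mathcal L(w_{d-1})\ge1/n$ for every $\eta$. Hence $\tau_p\ge d$. ∎

## E Proofs for Section 4

### E.1 Proof of Proposition 4.1

Let $\phi=\ln\mathcal L$, $g_t=g(w_t)$ and $s_t=\sum_{j\le t}jg_j$. Convexity and the identity $s_t=s_{t-1}+tg_t$ give
$$\frac{\phi(w_t)-\phi(w_{t-1})}\eta\le-\Big\langle g_t,\ g_{t-1}+\frac{s_{t-1}}t\Big\rangle\le\frac32-\frac{\|s_t\|_2^2-\|s_{t-1}\|_2^2}{2t^2}.$$
After summing over $t=1,\dots,T$, each $\|s_t\|_2^2$ with $t\ge1$ has a negative coefficient. We may therefore replace it by its lower bound
$$\gamma^2\Big(\sum_{j\le t}j\Big)^2=\gamma^2\sum_{j\le t}j^3.$$
This gives $\phi(w_T)/\eta\le3T/2-\gamma^2T(T+1)/4$. ∎

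### E.2 Proof of Proposition 4.2

For $i=1,\dots,d$, take $2^{i-1}$ copies of $x_i=\frac23\big(e_i-\frac1{2d}\mathbf 1\big)$. Then $n<2^d$, $\|x_i\|_1\le1$ and $\langle x_i,\mathbf 1\rangle=1/3$. We have $g(w)=\frac23\big(\pi(w)-\frac1{2d}\mathbf 1\big)$, where $\pi(w)$ is the probability vector with entries proportional to $2^i\exp(-\frac23\langle e_i,w\rangle)$.

The iterates lie in $\eta\mathbb Z^d$, and $e^{2\eta/3}\ge2^d$. So any two entries of $\pi(w_s)$ differ by a factor of at least $2$. It follows that
$$\sum_i\sqrt{\pi_i(w_s)}\le\sum_{k\ge0}2^{-k/2}<4.$$

The momentum $m_t$ is a positive multiple of $\bar\pi-\frac1{2d}\mathbf 1$, where $\bar\pi=\sum_s\omega_s\pi(w_s)$. By (3) with $\theta=1/2$, we have $\sum_i\sqrt{\bar\pi_i}\le8/\sqrt\alpha$. Therefore at most $8\sqrt{2d/\alpha}\le d/4$ coordinates of $m_t$ are nonnegative, and $\langle\mathbf 1,\operatorname{sign}(m_t)\rangle\le-d/2$. Consequently,
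$$\min_i\langle x_i,w_t\rangle\le\frac1d\sum_i\langle x_i,w_t\rangle=\frac{\langle\mathbf 1,w_t\rangle}{3d}\le-\frac{\eta t}6,$$
and $\mathcal L(w_t)\ge2^{-d}e^{\eta t/6}$. ∎
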